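# The Natural Neural Tangent Kernel of a ReLU Network Is Not the Identity: Self-Damping under Natural Gradient Descent

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Natural gradient descent [Amari, 1998] is one of the few training methods whose function-space dynamics can be solved at finite width. Rudner et al. [2019] observed that its analogue of the neural tangent kernel (NTK) [Jacot et al., 2018], the *natural NTK*, is a multiple of the identity on the training set. With infinitesimal steps, every training residual therefore decays like $e^{-t}$ as long as the Gram matrix stays positive definite. Their bound on the linearization error rests on this law, and the same cancellation drives later analyses of Gauss–Newton flows [Arbel et al., 2023, Chen, 2023, Cayci, 2024]. The derivation is valid for smooth networks. For ReLU networks, the guarantees we know of are upper bounds on the loss for nearly constant Jacobians [Zhang et al., 2019, Cai et al., 2019].

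We ask whether the natural NTK of a ReLU network is still the identity in the limit of small steps. One would expect so, since the Jacobian exists almost everywhere and the cancellation occurs at every iterate. The answer is no. The iterates can zigzag across kinks, and the resulting errors do not vanish with the step size. We prove four results.

1. At any width and depth, the limiting natural NTK is a kernel *ridge* predictor. The algorithm generates its own damping matrix, which measures the variance of its updates (Theorem 1).
2. For randomly initialized two-layer networks of width $m$, we compute the leading correction to the $e^{-t}$ law. It has order $m^{-1/2}$ in the NTK scaling and persists at infinite width in the mean-field scaling (Theorem 2).
3. The damping can stop training. We give a network with uniformly full-rank generalized Jacobians on which gradient descent fits the data, while natural gradient descent is trapped for every small step size (Theorem 3).
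4. The sharp bound on the relative variation of the Jacobian that guarantees convergence, uniformly over networks, is $3/5$ (Theorem 4). The condition of Zhang et al. [2019] corresponds to $1/6$.

Sliding motion along a discontinuity is classical [Filippov, 1988]. We use the chain rule and projection ideas developed for subgradient methods [Bolte et al., 2007, Davis et al., 2020, Bolte and Pauwels, 2020]. Rapidly changing preconditioners are known to derail Adam [Reddi et al., 2018], sign descent [Karimireddy et al., 2019] and BFGS [Xie, 2026]. To our knowledge, their effect on the exact natural gradient dynamics has not been determined.

## 2 Preliminaries

This section fixes the algorithm, its small-step limit, and the directions in which a ReLU network has no kink.

### 2.1 Natural Gradient Descent on ReLU Networks

A *ReLU network* $f_\theta$ is any finite computation built from polynomial operations and $\sigma(z)=\max(z,0)$, with trained parameters $\theta\in\mathbb R^p$. We write $F(\theta)=f_\theta(\mathcal X)$ for the stacked training outputs and $r(\theta)=\mathcal Y-F(\theta)$ for the residual.

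The *pattern* $s(\theta)$ records which pre-activations are positive on the training set. Freezing the pattern at $s$ gives a polynomial map $F_s$, with Jacobian $J_s$ and Gram matrix $G_s=J_sJ_s^\top$. Backpropagation returns $J(\theta)=J_{s(\theta)}(\theta)$, and we put $G=JJ^\top$. With the squared loss and the generalized inverse of the Fisher matrix used by Rudner et al. [2019], natural gradient descent is

$$\theta_{k+1}=\theta_k+h\,J(\theta_k)^+r(\theta_k),\qquad J^+=J^\top G^{-1}.\tag{1}$$

The step size $h$ absorbs all constant factors. In this normalization the natural NTK is $\nabla_\theta f_\theta(x)J^+$, which equals $I$ at $x=\mathcal X$.

**Assumption 1 (Uniformly Positive Definite Gram Matrix).** *Along a sequence $h\to0$, the iterates with $kh\le t_{\max}$ stay in a bounded set and satisfy $G(\theta_k)\succeq cI$ for a fixed $c>0$.*

The linear interpolations of the points $(kh,\theta_k)$ are then uniformly Lipschitz. We pass to a subsequence along which they converge uniformly and call the limit $\theta_t$ a *limit trajectory*.

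### 2.2 Tangential Directions

Let $C_s$ be the closure of $\{\theta:s(\theta)=s\}$. Then $S(\theta)=\{s:\theta\in C_s\}$ is the set of patterns that meet at $\theta$. Let $P(\theta)$ be the orthogonal projector onto

$$T(\theta)=\{v:\ J_s(\theta)v\text{ is the same for all }s\in S(\theta)\}.$$

We define the tangential Jacobian $J_T=JP$, its Gram matrix $G_T=J_TJ_T^\top$, and the tangential NTK $K_T(x,\mathcal X)=\nabla_\theta f_\theta(x)J_T^\top$. Away from kinks, $P=I$ and these are the usual objects.

## 3 Training Dynamics of ReLU Networks under Natural Gradient Descent

We first identify the limiting kernel for every architecture. We then compute its effect in wide networks.

### 3.1 The Effective Natural Neural Tangent Kernel

**Theorem 1 (Self-Damping).** *Under Assumption 1, let $\theta_t$ be a limit trajectory and let $v_s=J_s^+r$. There are measurable probability weights $\mu_s(t)$ on $S(\theta_t)$ such that $\dot\theta_t=\sum_s\mu_sv_s$ for almost every $t$. Define*

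$$D=\Big(\sum_s\mu_sG_s^{-1}\Big)^{-1}-G_T,\qquad \lambda=(G_T+D)^{-1}r,$$

*where sums run over patterns of positive weight.*

*(a) For almost every $t$, we have $D\succeq0$. For each input $x$ and almost every $t$,*

$$\dot\theta_t=J_T^\top(G_T+D)^{-1}r,\qquad \frac{d}{dt}f_{\theta_t}(x)=K_T(x,\mathcal X)(G_T+D)^{-1}r.\tag{2}$$

*In particular, the effective natural NTK on the training set is $G_T(G_T+D)^{-1}$, whose eigenvalues are real and lie in $[0,1]$.*

*(b) For almost every $t$,*

$$\dot r=-r+D\lambda,\qquad \lambda^\top D\lambda=\sum_s\mu_s\|v_s-\dot\theta_t\|^2.\tag{3}$$

*(c) The law $r_t=e^{-t}r_0$ holds on $[0,t_{\max}]$ if and only if the update directions $(\theta_{k+1}-\theta_k)/h$, viewed as step functions of time, converge to $\dot\theta$ in $L^2$.*

*Proof.* See Appendix A. □

Equation (2) is a Levenberg–Marquardt flow with damping matrix $D$, although (1) contains no damping. Part (c) says that every persistent oscillation of the updates is visible in the training outputs. On a single kink the effect has a closed form.

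**Proposition 1 (Dynamics on a Single Kink).** *Suppose that on a time interval $S(\theta_t)=\{+,-\}$, both Jacobians have full row rank, and $J_+-J_-=g\nu^\top$ with $g\neq0$. Suppose that $\alpha=\nu^\top v_-$ and $\beta=-\nu^\top v_+$ are positive. Then, almost everywhere on the interval,*

$$\frac{d}{dt}F(\theta_t)=r+\frac{\alpha\beta}{\alpha+\beta}\,g.$$

*Proof.* See Appendix A. □

### 3.2 Solution on Training Points for Wide Networks

Let $x_1,\dots,x_n\in\mathbb R^d$ be unit vectors, no two of them parallel. Consider

$$f_\theta(x)=\frac1{\gamma m}\sum_{j=1}^m a_j\,\sigma(w_j^\top x),$$

where $w_j\sim\mathcal N(0,I)$ and the uniform signs $a_j$ are independent, and the $w_j$ are trained. The choice $\gamma=m^{-1/2}$ is the setting of Zhang et al. [2019]. Fixed $\gamma$ is the mean-field scaling. The matrix

$$H_{il}=x_i^\top x_l\;\mathbb P(w^\top x_i>0,\ w^\top x_l>0)$$

is positive definite for such inputs [Du et al., 2019, Theorem 3.1]. For $\lambda\in\mathbb R^n$, define

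$$b_i(w,\lambda)=\sum_{l\ne i}\lambda_l\,x_i^\top x_l\,\mathbf 1\{w^\top x_l>0\},\qquad
\kappa_i(\lambda)=\frac{\operatorname{sgn}\lambda_i}{2\sqrt{2\pi}}\;\mathbb E\,\sigma\big(-b_i(b_i+\lambda_i)\big),$$

where the expectation is over $w\sim\mathcal N(0,I-x_ix_i^\top)$.

**Theorem 2 (Leading Correction to the Exponential Law).** *Fix the data and $\delta\in(0,1)$. There are $\gamma_0,C>0$ such that, if $m^{-1/2}\le\gamma\le\gamma_0$, the following holds with probability at least $1-\delta$. For all $h\in(0,1/2]$ and $k\ge0$, we have $\gamma^2m\,G(\theta_k)\succeq\frac12\lambda_{\min}(H)I$ and, with $t=kh$,*

$$\Big\|r_k-(1-h)^kr_0-\gamma\,e^{-t}(t-1+e^{-t})\,\kappa(H^{-1}r_0)\Big\|\le C\gamma\Big(h+\gamma+\sqrt{\tfrac{\log m}{\gamma m}}\Big).\tag{4}$$

**Corollary 1 (When the Correction Vanishes).** *If the inputs are linearly independent, then $\kappa(\lambda)=0$ if and only if $\lambda_i\lambda_l\,x_i^\top x_l\ge0$ for all $i,l$. In particular, if the pairwise inner products of some three inputs have a negative product, then $\kappa(\lambda)\ne0$ for almost every $\lambda$.*

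*Proof.* See Appendix B for both statements. □

The term $(1-h)^kr_0$ is the residual of the linearized network. For smooth networks, the true and linearized training outputs agree exactly as $h\to0$ [Rudner et al., 2019, Corollary 1]. For ReLU networks, (4) shows that they differ at order $\gamma$ whenever $\kappa\neq0$. For small fixed $\gamma$ and $\kappa(H^{-1}\mathcal Y)\ne0$, the difference remains as $m\to\infty$.

Finite-width corrections for gradient descent come from the drift of the tangent kernel [Dyer and Gur-Ari, 2019]. Natural gradient descent cancels that drift on the training set, so the term in (4) is due to self-damping alone.

## 4 Convergence and Failure of the True Dynamics

By Theorem 1, a limit trajectory can rest at nonzero loss only if $G_T$ is singular. This can happen even when the loss has no critical points other than its zeros.

Consider a one-hidden-layer convolutional network with three scalar filters $\theta=(\theta^1,\theta^2,\theta^3)$ and a fixed readout:

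$$f_\theta(x)=\sum_{j=1}^3\sum_{q=1}^4a_{jq}\,\sigma(\theta^jx^{(q)}),\qquad
a=\begin{pmatrix}1&-1&0&0\\-3&-3&\frac1{10}&-1\\0&0&-1&-1\end{pmatrix}.\tag{5}$$

The training inputs are $(1,-1,0,0)$ and $(0,0,1,-1)$, and the targets are $\mathcal Y=(3,2)$.

**Theorem 3 (A Trap with Full-Rank Jacobians).** *For the network (5), $G\succeq I$ off the coordinate planes, and every convex combination of the Jacobians found there has full row rank. There are $h_0>0$ and a polytope $\mathcal R$ with nonempty interior such that, for every $h\in(0,h_0]$:*

*(a) From almost every $\theta_0\in\mathcal R$, natural gradient descent stays in $\mathcal R$ and satisfies $\|r_k\|\ge1$ for all $k$.*

*(b) From almost every $\theta_0\in\mathbb R^3$, gradient descent drives the loss to zero at a linear rate.*

*Both conclusions persist under small perturbations of the readout, inputs and targets. If $\sigma$ in (5) is replaced by a softplus of any sharpness, the natural gradient flow satisfies $r_t=e^{-t}r_0$ from every initialization.*

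*Proof.* See Appendix C. □

Thus the limits of vanishing step size and vanishing smoothing do not commute, and the rank conditions above do not guarantee convergence. A quantitative condition is

$$\|G_0^{-1/2}(J(\theta)-J_0)\|_2\le\varepsilon,\tag{6}$$

where $J_0=J(\theta_0)$ and $G_0=J_0J_0^\top\succ0$. We say that (6) holds on a set if it holds almost everywhere on that set and at every iterate in it. The stable Jacobian condition of Zhang et al. [2019] implies (6) with $\varepsilon<1/6$ on a ball around $\theta_0$. Allowing smaller steps and a larger ball, we find the best possible constant. Write $\|r\|_*=\|G_0^{-1/2}r\|$.

**Theorem 4 (Sharp Jacobian Stability Threshold).**

*(a) Let $\varepsilon<3/5$, so that $\Delta=2\sqrt{1-\varepsilon^2}-1-\varepsilon>0$. Suppose (6) holds on the ball of radius $3\|r_0\|_*/\Delta$ around $\theta_0$. Then for every $h\le\Delta/7$,*

$$\|r_k\|_*^2\le(1-h\Delta/2)^k\,\|r_0\|_*^2 .$$

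*(b) Let $\varepsilon>3/5$, $h\in(0,1)$ and $A>0$. There are a ReLU network with four trained parameters and two outputs, a target, and an initialization such that $G_0=I$, (6) holds on $\mathbb R^4$, and $\|r_k\|>A\|r_0\|$ for some $k$.*

*Proof.* See Appendix D. □

The network in Theorem 4(b) depends on $h$ and $A$, so the threshold is sharp for guarantees that are uniform over networks. In Theorem 3, a single network defeats all small step sizes.

## 5 Conclusion

On ReLU networks, natural gradient descent with small steps follows a self-damped flow, whose natural NTK is a ridge predictor. The damping is explicit in wide two-layer networks, can prevent convergence at finite width, and cannot do so below the Jacobian stability threshold $3/5$. Our trap uses weight sharing and a fixed readout. We have not determined whether traps occur in fully connected networks from standard random initialization.

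## References

S. Amari. Natural gradient works efficiently in learning. *Neural Computation*, 10(2), 1998.

M. Arbel, R. Menegaux, and P. Wolinski. Rethinking Gauss-Newton for learning over-parameterized models. *NeurIPS*, 2023.

R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM Journal on Optimization*, 18(2), 2007.

J. Bolte and E. Pauwels. A mathematical model for automatic differentiation in machine learning. *NeurIPS*, 2020.

T. Cai, R. Gao, J. Hou, S. Chen, D. Wang, D. He, Z. Zhang, and L. Wang. Gram-Gauss-Newton method: Learning overparameterized neural networks for regression problems. arXiv:1905.11675, 2019.

S. Cayci. A Riemannian optimization perspective of the Gauss-Newton method for feedforward neural networks. arXiv:2412.14031, 2024.

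T. Chen. Global $\mathcal L^2$ minimization at uniform exponential rate via geometrically adapted gradient descent in deep learning. arXiv:2311.15487, 2023.

D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 20, 2020.

S. S. Du, X. Zhai, B. Póczos, and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.

E. Dyer and G. Gur-Ari. Asymptotics of wide networks from Feynman diagrams. arXiv:1909.11304, 2019.

A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

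S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

T. G. J. Rudner, F. Wenzel, Y. W. Teh, and Y. Gal. The natural neural tangent kernel: Neural network training dynamics under natural gradient descent. *NeurIPS Workshop on Bayesian Deep Learning*, 2019.

Y. Xie. BFGS on convex nonsmooth functions: Convergence and failure. arXiv:2611.39599, 2026.

G. Zhang, J. Martens, and R. Grosse. Fast convergence of natural gradient descent for overparameterized neural networks. *NeurIPS*, 2019.

# Supplementary Material

## Appendix A Derivation of the Effective Natural Neural Tangent Kernel

We begin with the chain rule for selections [Bolte and Pauwels, 2020], in the form we need.

**Lemma 1 (Chain Rule).** *For a Lipschitz curve $\theta_t$ and almost every $t$, we have $\frac d{dt}F(\theta_t)=J_s(\theta_t)\dot\theta_t$ for all $s\in S(\theta_t)$. In particular, $\dot\theta_t\in T(\theta_t)$.*

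*Proof.* By continuity, $F=F_s$ on $C_s$. The Lipschitz function $t\mapsto F(\theta_t)-F_s(\theta_t)$ therefore vanishes on $\{t:\theta_t\in C_s\}$, and its derivative vanishes almost everywhere on that set. There are finitely many patterns. □

*Proof of Theorem 1.* Let $\mu_s^h(t)=\mathbf 1\{s(\theta_{\lfloor t/h\rfloor})=s\}$. Along a subsequence, these functions converge weak-$*$ in $L^\infty$ to probability weights $\mu_s$.

Consider the open set of times at which $\theta_t\notin C_s$ or $\lambda_{\min}(G_s(\theta_t))<c$. On each of its compact subsets, $\mu_s^h=0$ for small $h$. Hence, for almost every $t$, $\mu_s(t)>0$ implies $s\in S(\theta_t)$ and $G_s(\theta_t)\succeq cI$.

Let $V_s(\theta)$ be $J_s^\top G_s^{-1}r$ computed after raising all eigenvalues of $G_s$ below $c$ to $c$. This function is continuous, and the update direction is $v^h(t)=\sum_s\mu_s^h(t)V_s(\theta_{\lfloor t/h\rfloor})$. The factors $V_s$ converge uniformly, so

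$$v^h\rightharpoonup\sum_s\mu_sv_s=\dot\theta,\qquad \int\|v^h\|^2\,dt\to\int\sum_s\mu_s\|v_s\|^2\,dt.\tag{7}$$

(a) Put $W=\sum_s\mu_sG_s^{-1}=(G_T+D)^{-1}$. For every $s\in S(\theta_t)$ we have $J_sP=J_T$. Thus, for every vector $y$,

$$P\sum_s\mu_sJ_s^+y=J_T^\top Wy.$$

Taking $y=r$ and using $P\dot\theta=\dot\theta$ from Lemma 1 gives the first equation in (2). Lemma 1 applied to $\theta\mapsto f_\theta(x)$ gives the second. By Jensen's inequality,

$$y^\top WG_TWy=\Big\|P\sum_s\mu_sJ_s^+y\Big\|^2\le\sum_s\mu_s\|J_s^+y\|^2=y^\top Wy.$$

Hence $G_T\preceq W^{-1}$, which is $D\succeq0$. The matrix $G_TW$ is similar to $W^{1/2}G_TW^{1/2}$, which lies between $0$ and $I$.

(b) We have $\dot r=-G_T\lambda=-r+D\lambda$. Moreover,

$$\lambda^\top D\lambda=r^\top Wr-\|J_T^\top\lambda\|^2=\sum_s\mu_s\|v_s\|^2-\|\dot\theta\|^2,$$

which is the variance in (3).

(c) By (3) and (7), $\|v^h-\dot\theta\|_{L^2}^2\to\int\lambda^\top D\lambda\,dt$ along the subsequence. Since $D\succeq0$, this limit is zero exactly when $D\lambda=0$ almost everywhere, that is, when $\dot r=-r$. Every subsequence has a further subsequence to which this argument applies, so the equivalence holds for the whole sequence. □

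*Proof of Proposition 1.* Here $T=\nu^\perp$, so Lemma 1 gives $\mu_-\alpha=\mu_+\beta$. Thus $\mu_+=\alpha/(\alpha+\beta)$. Since $J_-v_-=r$ and $J_-v_+=r+\beta g$, we obtain $\dot F=J_-\dot\theta=r+\mu_+\beta g$. □

## Appendix B The Correction for Wide Two-Layer Networks

We first treat a single pre-activation, using a discrete form of Tanaka's formula and Skorokhod's reflection argument. Define

$$L(z;\alpha,\beta)=\frac{\sigma\big(\alpha\beta-\alpha\sigma(z)-\beta\sigma(-z)\big)}{\alpha+\beta}\quad\text{if }\alpha,\beta>0,$$

and $L=0$ otherwise. For $\alpha,\beta>0$, this is a tent function of $z$ supported on $[-\alpha,\beta]$, with integral $\alpha\beta/2$ and height at most $\min(\alpha,\beta)$. Differentiation shows that $L$ is $1$-Lipschitz in each of $\alpha$ and $\beta$.

**Lemma 2 (Accumulated Overshoot).** *Let $\alpha,\beta\in\mathbb R$, $s_k=\mathbf 1\{z_k>0\}$ and*

$$z_{k+1}=z_k+h_k\big((1-s_k)\alpha-s_k\beta\big)+\xi_k,\qquad 0\le h_k\le h.$$

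*Put $u_k=\sum_{l<k}h_l$, $\eta=\sum_k|\xi_k|+h\max(|\alpha|,|\beta|)$ and*

$$\ell_k=\sum_{l<k}\big[\sigma(z_{l+1})-\sigma(z_l)-s_l(z_{l+1}-z_l)\big].\tag{8}$$

*Then $|\ell_k-L(z_0;u_k\alpha,u_k\beta)|\le3\eta$ for all $k$.*

*Proof.* The $l$-th summand in (8) is zero unless $s_{l+1}\ne s_l$. In that case it equals the overshoot $|z_{l+1}|$, which is at most $\eta$.

Suppose $\beta\le0$. While $z>0$, only the terms $\xi_l$ can decrease $z$. The downward overshoots therefore sum to at most $\eta$. Each upward overshoot, except possibly the last, is at most the sum of $|\xi_l|$ over the following stay in $\{z>0\}$. Hence $0\le\ell_k\le3\eta$. The case $\alpha\le0$ is symmetric.

Suppose $\alpha,\beta>0$. Let $\rho=\alpha\beta/(\alpha+\beta)$ and $\phi(z)=\sigma(z)-\beta z/(\alpha+\beta)$. Then $0\le\phi(z)\le|z|$ and $L(z_0;u\alpha,u\beta)=\sigma(u\rho-\phi(z_0))$. On either side of zero, the slope of $\phi$ times the drift equals $-\rho$. Summing the increments of $\phi$ gives

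$$\big|\ell_k-\big(\phi(z_k)-\phi(z_0)+u_k\rho\big)\big|\le\eta.\tag{9}$$

Since $\phi\ge0$ and $\ell_k\ge0$, the lower bound on $\ell_k$ follows. If no sign change has occurred, then $\ell_k=0$. Otherwise, let $j\le k$ be the last index with $s_j\ne s_{j-1}$. Then $\ell_k=\ell_j$ and $\phi(z_j)\le\eta$, so (9) gives $\ell_k\le u_k\rho-\phi(z_0)+2\eta$. □

*Proof of Theorem 2.* Constants depend only on the data and $\delta$. We write $q=1-h$, $u_k=1-q^k$, $\mu=\lambda_{\min}(H)$ and $\lambda=H^{-1}r_0$.

**Step 1: exact recursion.** Let $z^k_{ij}=x_i^\top w_j^k/\gamma$ and $s^k_{ij}=\mathbf 1\{z^k_{ij}>0\}$. Set

$$H_k=\gamma^2mG(\theta_k)=\Big(\tfrac1m\textstyle\sum_js^k_{ij}s^k_{lj}\,x_i^\top x_l\Big)_{il},\qquad\lambda^k=H_k^{-1}r_k.$$

The update (1) reads

$$w_j^{k+1}=w_j^k+h\gamma a_j\sum_ls_{lj}^k\lambda_l^kx_l.\tag{10}$$

Let $\ell^k_{ij}$ be the quantity (8) for the sequence $z_{ij}^k$, and define $A_k\in\mathbb R^n$ by $(A_k)_i=\frac1m\sum_ja_j\ell_{ij}^k$. We have $f_{\theta_k}(x_i)=\frac1m\sum_ja_j\sigma(z^k_{ij})$, and the linear part of the increment of $F$ is $hH_k\lambda^k=hr_k$. Therefore

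$$r_{k+1}=qr_k-(A_{k+1}-A_k).\tag{11}$$

**Step 2: a priori bounds.** This step follows the gate-counting argument of Du et al. [2019]. The initial outputs are centered and have variance $1/(2\gamma^2m)\le1/2$. Choose $B$ so that $\|r_0\|\le B$ with probability at least $1-\delta/4$, and put $R=4\sqrt nB/\mu$.

Call neuron $j$ *near* $i$ if $|z^0_{ij}|\le2R$. This event has probability $O(\gamma)$. Being near two given indices has probability $O(\gamma^2)$, because the inputs are not parallel. By Markov's inequality, with probability at least $1-\delta/2$ all of the following hold:

- $\|r_0\|\le B$ and $\|H_0-H\|\le Cm^{-1/2}\le C\gamma$;
- at most $C\gamma m$ neurons are near some index;
- at most $C\gamma^2m$ neurons are near two indices.

We claim that each neuron travels a total distance at most $R\gamma$, and that $\|r_k\|\le(1-h/2)^kB$. Assume this up to step $k$. Only near neurons have changed a gate, so $\|H_l-H\|\le C\gamma\le\mu/2$ for $l\le k$, provided $\gamma_0$ is small. Hence $\|\lambda^l\|\le2\|r_l\|/\mu$. By (10), the distance travelled through step $k+1$ is at most $\gamma\sqrt n\sum_{l\le k} h\|\lambda^l\|\le R\gamma$.

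An overshoot is at most the corresponding step of $z_{ij}$, and only near neurons overshoot. Thus

$$\|A_{k+1}-A_k\|\le C_1\gamma h\|r_k\|.$$

This closes the induction if $C_1\gamma_0\le1/2$, and proves the bound on the Gram matrix.

From (11) we also get $\|r_k-q^kr_0\|\le\big((q+C_1\gamma h)^k-q^k\big)B$. Summing the two geometric series and using $\|H_k^{-1}-H^{-1}\|\le C\gamma$ gives

$$\sum_kh\,\|\lambda^k-q^k\lambda\|\le C\gamma.\tag{12}$$

**Step 3: reduction to independent neurons.** Let $w_{ij}^\perp$ be the projection of $w_j^0$ onto $x_i^\perp$. For $\|\omega\|\le B/\mu$, define

$$L_{ij}(\omega)=L\Big(z^0_{ij};\ a_jb_i(w^\perp_{ij},\omega),\ -a_j\big(b_i(w^\perp_{ij},\omega)+\omega_i\big)\Big).$$

The last two arguments have modulus at most $R$. We compare $\ell_{ij}^k$ with $L_{ij}(u_k\lambda)$ in three cases.

- If $|z_{ij}^0|>R$, both are zero.
- If $|z_{ij}^0|\le R$ and $j$ is near no other index, its other gates never change and agree with those of $w_{ij}^\perp$. By (10) and (12), Lemma 2 applies with $h_k=hq^k$, $\alpha=a_jb_i(w_{ij}^\perp,\lambda)$, $\beta=-\alpha-a_j\lambda_i$ and $\eta\le C(\gamma+h)$.
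- At most $C\gamma^2m$ neurons remain, and for these both quantities lie in $[0,R]$.

Consequently, uniformly in $k$,

$$(A_k)_i=\frac1m\sum_ja_jL_{ij}(u_k\lambda)+O\big(\gamma(\gamma+h)\big).\tag{13}$$

**Step 4: averaging.** Fix $\omega$. The variables $z_{ij}^0$, $w_{ij}^\perp$ and $a_j$ are independent. On $[-R,R]$, the density of $z_{ij}^0$ is $\gamma(2\pi)^{-1/2}(1+O(\gamma^2))$. The last two arguments of $L$ are both positive exactly when $b_i(b_i+\omega_i)<0$ and $a_j=-\operatorname{sgn}\omega_i$. Since the tent has integral $\alpha\beta/2$,

$$\mathbb E\,[a_jL_{ij}(\omega)]=-\tfrac\gamma2\kappa_i(\omega)+O(\gamma^3).$$

The summands $a_jL_{ij}(\omega)$ are independent over $j$, bounded, and uniformly Lipschitz in $\omega$. Their variance is $O(\gamma)$. Apply Bernstein's inequality on a $1/m$-net of the ball $\|\omega\|\le B/\mu$, noting that $\gamma m\ge\log m$. With probability at least $1-\delta/2$, the empirical means are within $C\sqrt{\gamma\log m/m}$ of their expectations, simultaneously for all $i$ and $\omega$.

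We may therefore substitute the random vector $\omega=u_k\lambda$. Let $\epsilon$ denote the bracket on the right of (4). Since $\kappa(u\lambda)=u^2\kappa(\lambda)$, (13) becomes

$$A_k=-\tfrac\gamma2u_k^2\,\kappa(\lambda)+O(\gamma\epsilon).$$

**Step 5: solving the recursion.** By (11),

$$r_k-q^kr_0=-\sum_{l<k}q^{k-1-l}(A_{l+1}-A_l).$$

The weights are monotone and at most one, so summation by parts keeps the error at $O(\gamma\epsilon)$. The main term is $\gamma\kappa(\lambda)$ times

$$\sum_{l<k}q^{k-1-l}\,\frac{u_{l+1}^2-u_l^2}{2}=q^{k-1}\big(kh-(1-\tfrac h2)u_k\big)=e^{-t}(t-1+e^{-t})+O(h).$$

The last error is uniform in $k$, because $0\le e^{-kh}-q^k\le\frac12kh^2e^{-(k-1)h}$. □

*Proof of Corollary 1.* If all the products $\lambda_i\lambda_lx_i^\top x_l$ are nonnegative, then $\lambda_ib_i\ge0$. Hence $b_i(b_i+\lambda_i)\ge0$ and $\kappa=0$.

Otherwise, take a pair with a negative product, labelled so that $|\lambda_i|\ge|\lambda_l|$. By linear independence, with positive probability over $w\perp x_i$, the input $x_l$ is the only active one. Then $b_i=\lambda_lx_i^\top x_l$ has the opposite sign to $\lambda_i$ and smaller modulus, so $\kappa_i\ne0$.

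Finally, if all $\lambda_i\neq0$, the product of the three terms $\lambda_i\lambda_lx_i^\top x_l$ around a triangle has the sign of the product of its inner products. □

## Appendix C Construction of the Trap

*Proof of Theorem 3.* Write $\theta=(\tau,z,\zeta)$. Then

$$F(\theta)=\Big(\tau-3|z|,\ \ \tfrac1{10}\sigma(z)-\sigma(-z)-|\zeta|\Big).$$

Off the coordinate planes, the columns of $J$ are $e_1$, $g_\pm$ and $-\operatorname{sgn}(\zeta)e_2$. Here $\pm$ is the sign of $z$, $g_+=(-3,\frac1{10})$ and $g_-=(3,1)$. Thus $G=I+g_\pm g_\pm^\top\succeq I$. In any convex combination $\bar J$ of these Jacobians, the first two columns have determinant at least $1/10$. By compactness, $\bar J\bar J^\top\succeq c_0I$ for some $c_0>0$.

On each open orthant, both algorithms act by affine maps that are invertible for small $h$. From almost every initialization, the iterates therefore avoid the coordinate planes. We consider only such runs.

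(a) The direction $v=J^+r$ is given by

$$v_z=\frac{g_\pm^\top r}{1+\|g_\pm\|^2},\qquad \lambda=r-g_\pm v_z,\qquad v_\tau=\lambda_1,\qquad v_\zeta=-\operatorname{sgn}(\zeta)\lambda_2 .$$

At the residuals $(1,2)$ and $(2,2)$, the values of $(v_\tau,v_z)$ are:

| | $z>0$ | $z<0$ |
|---|---|---|
| $r=(1,2)$ | $(161,-280)/1001$ | $(-4,5)/11$ |
| $r=(2,2)$ | $(262,-580)/1001$ | $(-2,8)/11$ |

In all four cases $\lambda_2>1$. For small $\delta>0$, let

$$\mathcal R=\big\{|z|\le\delta,\ \ |\zeta|\le\delta,\ \ \tau+\tfrac23z\le2,\ \ \tau+\tfrac13z\ge1\big\}.$$

On $\mathcal R$, the residual is $(3-\tau,2)+O(\delta)$. It lies within $O(\delta)$ of the segment joining $(1,2)$ and $(2,2)$, so $\|r\|\ge1$. Since $v$ is linear in $r$, the table shows that $v$ points strictly inward on every facet, for every adjacent pattern:

- On $z=\pm\delta$, the sign of $v_z$ is opposite to that of $z$.
- On $\zeta=\pm\delta$, the sign of $v_\zeta$ is opposite to that of $\zeta$.
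- On $\tau+\frac23z=2$, we have $r=(1,2)+O(\delta)$, and $v_\tau+\frac23v_z<0$ for both signs of $z$.
- On $\tau+\frac13z=1$, we have $r=(2,2)+O(\delta)$, and $v_\tau+\frac13v_z>0$ for both signs of $z$.

By compactness, there is $\eta>0$ such that each of these inequalities holds at all points of $\mathcal R$ where the corresponding constraint has slack less than $\eta$. Choose $h_0$ so that one step changes each slack by less than $\eta$. Then no step leaves $\mathcal R$.

(b) Apply the argument of Appendix A to gradient descent, allowing the initial points and targets to converge as $h\to0$. Every limit trajectory satisfies $\dot\theta=\bar J^\top r$ with $\bar J=\sum_s\mu_sJ_s$. Lemma 1 then gives $\dot r=-\bar J\bar J^\top r$, so $\|r\|$ shrinks by at least the factor $e^{-c_0}$ in unit time.

We claim that, for small $h$, any $\lceil1/h\rceil$ consecutive steps shrink $\|r\|$ by at least the factor $e^{-c_0/2}$, for any target. By positive homogeneity, we may assume that $\|r\|=1$ at the first of these steps. The iterates then move by at most a constant $M$.

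The map $F$ is a sum of functions of single coordinates, each linear on half-lines. A coordinate of modulus greater than $M+1$ can thus be reset to $\pm(M+1)$, with a matching shift of the target, without changing these residuals. The initial point and target now lie in a compact set. If the claim failed along a sequence $h\to0$, a limit trajectory would violate the factor $e^{-c_0}$. This proves (b).

Small perturbations of the readout and data preserve the separable form of $F$ and all the strict inequalities above. Hence (a) and (b) persist.

Finally, a softplus $\tilde\sigma$ satisfies $\tilde\sigma'\ge0$ and $\tilde\sigma'(z)+\tilde\sigma'(-z)=1$. Every Jacobian of the smoothed network is therefore one of the matrices $\bar J$. Its natural gradient flow satisfies $\dot r=-r$ and $\|\dot\theta\|\le\|r\|/\sqrt{c_0}$, so it exists for all time. □

## Appendix D The Sharp Stability Threshold

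Replacing $F$ and $\mathcal Y$ by $G_0^{-1/2}F$ and $G_0^{-1/2}\mathcal Y$ leaves the iterates (1) unchanged. We may thus assume that $J_0J_0^\top=I$.

**Lemma 3 (Angle of the Natural Gradient Step).** *If $\|J-J_0\|_2\le\varepsilon<1$ and $v=J^+r$, then*

$$r^\top J_0v\ge\big(2\sqrt{1-\varepsilon^2}-1\big)\|r\|\,\|v\|.$$

*Proof.* Assume $r\ne0$ and scale so that $\|v\|=1$. Write $v=J^\top\lambda$, so that $\lambda^\top r=1$. Put $y=J_0v$, $\rho=\|r\|$, $c=r^\top y/\rho$ and $q=1-\varepsilon^2$.

The inequality $\|y-r\|\le\varepsilon$ gives

$$\|y\|^2\le\varepsilon^2+2c\rho-\rho^2.$$

The inequality $\|v-J_0^\top\lambda\|\le\varepsilon\|\lambda\|$ gives $1-2\lambda^\top y+q\|\lambda\|^2\le0$, that is,

$$\|q\lambda-y\|^2\le\|y\|^2-q.$$

The component of $q\lambda-y$ along $r/\rho$ is $q/\rho-c$. Combining the two bounds,

$$(\rho+q/\rho-c)^2=(q/\rho-c)^2+\rho^2+2q-2c\rho\le\varepsilon^2+q=1.$$

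Hence $c\ge\rho+q/\rho-1\ge2\sqrt q-1$. □

*Proof of Theorem 4(a).* On the ball, $\theta\mapsto F(\theta)-J_0\theta$ is $\varepsilon$-Lipschitz. For $\theta_k$ in the ball, the direction $v_k=J(\theta_k)^+r_k$ satisfies

$$\frac{\|r_k\|}{1+\varepsilon}\le\|v_k\|\le\frac{\|r_k\|}{1-\varepsilon}.$$

If $\theta_{k+1}$ also lies in the ball, Lemma 3 yields

$$\|r_{k+1}\|^2\le\|r_k\|^2-2h\Delta\|r_k\|\|v_k\|+h^2(1+\varepsilon)^2\|v_k\|^2\le\|r_k\|^2-h\Delta\|r_k\|\|v_k\|,$$

where we used $(1+\varepsilon)^2/(1-\varepsilon)<7$. This gives the claimed rate.

It also gives $\|r_{k+1}\|\le\|r_k\|-\frac12h\Delta\|v_k\|$, so the path so far has length at most $2\|r_0\|/\Delta$. The next step has length at most $\|r_0\|\le\|r_0\|/\Delta$. By induction, the iterates stay in the ball. □

*Proof of Theorem 4(b).* We take a linear model and alter it near the iterates so that equality holds in Lemma 3. We may assume $\varepsilon<1$.

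**The extremal Jacobian.** Identify $\mathbb R^2$ with $\mathbb C$ and $\mathbb R^4$ with $\mathbb C^2$. Let $J_0$ be the projection onto the first complex coordinate. In real coordinates, set

$$\hat v=\tfrac15\big(3,\ 2\sqrt2,\ 2\sqrt2,\ 0\big),\qquad B=\frac1{25}\begin{pmatrix}20&0&10\sqrt2&0\\-8\sqrt2&16&-4&0\end{pmatrix}.$$

Then $\|\hat v\|=1$, and the rows of $B-J_0$ are orthogonal and have length $3/5$. Also $B\hat v=(\frac45,0)$ and $\hat v=B^\top(\frac54,\frac{5\sqrt2}8)$, so $B^+(1,0)=\frac54\hat v$.

For a unit complex number $\omega$, let $B_\omega\theta=\omega B(\bar\omega\theta)$. Then $\|B_\omega-J_0\|_2=3/5$, and $B_\omega^+r=\frac54r\hat v$ whenever $r=|r|\omega$.

**The orbit.** Fix $\varepsilon'\in(3/5,\varepsilon)$ and let $M\theta=J_0\theta-\varepsilon'\hat v^*\theta$, where $*$ is the conjugate transpose. Thus $\|M-J_0\|_2=\varepsilon'$. With target $1$, define

$$\theta_0=0,\qquad\theta_1=(h,0),\qquad r_k=1-M\theta_k,\qquad\theta_{k+1}=\theta_k+\tfrac54h\,r_k\hat v\quad(k\ge1).$$

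The residual $r_1$ has nonzero imaginary part, and for $k\geq1$,

$$r_{k+1}=\Big(1+\tfrac54h\big(\varepsilon'-\tfrac35\big)-\tfrac{ih}{\sqrt2}\Big)r_k.$$

So $|r_k|$ grows geometrically, and we can choose $K$ with $|r_K|>A$. The points $\theta_k$ with $k\ge1$ are distinct because their residuals are. They differ from $\theta_0$ because they lie in $(h,0)+\mathbb C\hat v$.

Put $B^{(0)}=J_0$ and $B^{(k)}=B_{r_k/|r_k|}$ for $k\ge1$. The points $\theta_0,\dots,\theta_K$ are then the iterates (1) of any map with value $M\theta_k$ and Jacobian $B^{(k)}$ at each $\theta_k$.

**The network.** Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put $\chi(x)=\chi_0(\eta\log(\|x\|/\eta))$. This cutoff equals $1$ near the origin, is supported in the ball of radius $\eta$, and satisfies $\|x\|\|\nabla\chi(x)\|=O(\eta)$. Define

$$\tilde F(\theta)=M\theta+\sum_{k=0}^K\chi(\theta-\theta_k)\,(B^{(k)}-M)(\theta-\theta_k).$$

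For small $\eta$ the supports are disjoint. The Jacobian of $\tilde F$ is then everywhere within $O(\eta)$ of a convex combination of $M$ and one $B^{(k)}$. Hence $\sup\|\nabla\tilde F-J_0\|_2<\varepsilon$ for small $\eta$.

Let $F$ be the piecewise linear interpolant of $\tilde F$ on the standard triangulation of a fine cubic grid. Its partial derivatives are difference quotients of $\tilde F$, so the bound $\varepsilon$ persists. It agrees with $\tilde F$ near each $\theta_k$ and with $M$ outside a compact set.

Every continuous piecewise affine function with finitely many pieces is computed by a ReLU network [Arora et al., 2018, Theorem 2.1]. Thus $f_\theta(x)=F(\theta x)$, with the single training input $x=1$, is a ReLU network with four trained parameters and two outputs.

Backpropagation returns $\nabla F$ outside a null set, since $F=F_s$ wherever $s(\theta)=s$. On each affine piece, the update (1) is an invertible affine map because $h<1$. From almost every initialization, all iterates therefore avoid this null set. For such an initialization close enough to $0$, the initial Jacobian is $J_0$, condition (6) holds on $\mathbb R^4$, and $\|r_K\|>A\|r_0\|$ by continuity. □
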